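# Perturbed cones beyond monotonicity: a dichotomy for linear multi-criteria problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The criteria $Cx$ of a multi-criteria problem can be perturbed to $(I-\tau M)Cx$, where $M$ is a positive stochastic matrix of order $L\ge2$ and $\tau<1$. When $M$ has rank one, the ordering cones are nested, and a linear problem passes between solvability and unboundedness at most once. We prove a dichotomy for arbitrary $M$. Either the values of $\tau$ at which a linear problem is unbounded always form at most four intervals, or, for every $N$, they have at least $2^N$ components for some problem with $N+1$ variables and $2N$ constraints. In the second case, if $M$ is rational, deciding solvability for all $\tau\le0$ is coNP-complete. For $L=2$ every matrix is of the first kind. For $L=3$ the first kind consists of the matrices with no simple negative eigenvalue. For $L\ge4$ it consists of two explicit families of diagonal-plus-rank-one matrices, together with the matrices for which $M+\varepsilon I$ is an inverse M-matrix for all $\varepsilon>0$.

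*AMS classification:* 15B48; 90C29; 90C31

*Keywords:* Polyhedral cones; Inverse M-matrices; Parametric analysis; Multi-criteria optimization

## 1. Notation

Inequalities between vectors or matrices are entrywise. The column of ones is $e$, and the unit columns are $e_j$. For a set $J$ of indices, $\bar J$ is its complement, and $y_J$, $M_{J\bar J}$ are the corresponding subvector and submatrix. An *inverse M-matrix* is an invertible nonnegative matrix whose inverse has nonpositive off-diagonal entries. An eigenvalue is *simple* if its algebraic multiplicity is one. An interval may be empty or a single point.

Throughout, $C$ is an $L\times n$ matrix with $L\ge2$, and $M=(m_{ij})$ is an $L\times L$ matrix with $M>0$ and $Me=e$. The row vector $\pi>0$ is defined by $\pi M=\pi$, $\pi e=1$. We put
$$B_\tau=I-\tau M,\qquad C_\tau=B_\tau C,\qquad K^\tau=\{x\in\mathbb R^n: C_\tau x\ge0\}.$$
When $B_\tau$ is invertible, $R_\tau=(r_{ij}(\tau))=MB_\tau^{-1}$.

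## 2. Introduction

This paper studies the family of problems
$$(C_\tau,X):\quad \max\{C_\tau x: x\in X\},\qquad \tau<1, \tag{1}$$
in which each criterion is perturbed by a weighted mean of all the criteria. Such perturbations were used for regularization by Emelichev et al. [6], and their ordering cones $K^\tau$ were analyzed by Kozeratska, Forbes, Goebel and Kresta [11].

If the rows of $M$ are equal, the perturbation is called *basic*, and $K^\tau$ grows as $\tau$ decreases [11, Theorem 8]. One threshold then separates the solvable linear problems in (1) from the unbounded ones, and bisection locates it. A $2\times2$ example in [11] shows that the cones need not be nested for general $M$. This raises three questions:

- which matrices $M$ preserve monotonicity;
- how often solvability can be lost and regained when monotonicity fails;
- whether the answer can be read from $M$ alone.

Solvability can be lost many times even for a very simple matrix.

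**Example 1.** Let
$$M=\frac15\begin{pmatrix}1&3&1\\3&1&1\\1&1&3\end{pmatrix},\qquad y(t)=\begin{pmatrix}3t+8t^2\\-1-4t-2t^2\\t-2t^2\end{pmatrix}.$$
Take $X=\{x\in\mathbb R^n:x\ge0\}$, and let $C$ have columns $y(1),\dots,y(n)$. For $\tau=-5s$, the first and third entries of $B_\tau y(t)$ are $(t-s)(3+8t)$ and $(s-t)(2t-1)$. For $s=t$, the second entry is $(1+5t)(4t^2-1)$.

If $s<1$, the third row of $C_\tau$ is negative. If $s\ge1$, the first and third entries, taken with the positive weights $2s-1$ and $3+8s$, sum to $-14(s-t)^2$. Hence (1) is unbounded exactly for $\tau=-5,-10,\dots,-5n$.

We show that the following list contains precisely the matrices for which this behaviour is impossible.

**Definition 1.** The matrix $M$ is *tame* if it belongs to one of the following classes, and *wild* otherwise.

- **(M1)** $M+\varepsilon I$ is an inverse M-matrix for every $\varepsilon>0$.
- **(M2)** $M=\lambda I+(1-\lambda)e\pi$ with $\lambda<0$.
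- **(M3)** $M$ has no negative eigenvalue, and $M=D+v\mu$ with $D$ diagonal, $v$ a positive column and $\mu$ a positive row.
- **(M4)** $L=3$, and $M$ has no simple negative eigenvalue.

For tame $M$, the values $\tau<1$ at which a linear problem is unbounded form at most four intervals. For every wild $M$ they can have exponentially many components. If the wild matrix is rational, deciding whether such a value exists is NP-complete. No intermediate behaviour occurs.

Parametric linear programs are known to be complicated in the worst case. Murty [13] constructed programs with exponentially many breakpoints. Bresler, Guo and Polyanskiy [3] proved that feasibility for all values of one parameter is NP-hard to decide when the coefficients are polynomials. A single parameter entering the constraint matrix linearly is studied in [2,5]. In these works the dependence on the parameter belongs to the instance. Here $M$ is prescribed, and we determine exactly which $M$ admit exponentially many changes.

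Two ingredients come from earlier work. Class (M1), and its connection with nonnegative resolvents, belongs to the theory of inverse M-matrices [4,7,10]. Theorem 1 is essentially a translation of that connection into cones. The construction in Section 5.2 uses the large planar shadow of the Klee–Minty cube found by Gärtner et al. [8], and the idea of Pardalos and Vavasis [14] and Matsui [12] that one nonconvex quadratic condition can force discrete choices. The new results are the classification, the upper bounds for tame matrices, and the fact that this construction can be carried out for every wild matrix.

Section 3 reduces the problem to the space of criteria. Section 4 describes how monotonicity is lost. Section 5 proves the dichotomy and its counterpart for integer problems.

## 3. Preliminaries

A point $x^*\in X$ is *efficient* for $(C,X)$ if no $x\in X$ satisfies $Cx\ge Cx^*$, $Cx\ne Cx^*$. The problem is *linear* if $X=\{x:Ax\le b\}\ne\emptyset$. Its recession cone is then $G=\{x:Ax\le0\}$.

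Following [11], a linear problem is *solvable* if it has an efficient point, and *unbounded* otherwise. It is *stable solvable* or *stable unbounded* if the respective property survives all sufficiently small changes of $(C,A,b)$.

**Definition 2.** For a linear problem, $U(C,X)$ is the set of $\tau<1$ for which $(C_\tau,X)$ is unbounded. For arbitrary $X$ and $x^*\in X$, $V(C,X,x^*)$ is the set of $\tau<1$ for which $x^*$ is not efficient for $(C_\tau,X)$.

We use the identities
$$B_\tau e=(1-\tau)e,\quad \pi B_\tau=(1-\tau)\pi,\quad B_\tau^{-1}=I+\tau R_\tau,\quad B_\sigma B_\tau^{-1}=I-(\sigma-\tau)R_\tau. \tag{2}$$
If $\tau<1$ and $B_\tau y\ge0$, the second identity shows that $B_\tau y\ne0$ iff $\pi y>0$. For $Y\subseteq\mathbb R^L$ put
$$T(Y)=\{\tau<1:\ B_\tau y\ge0\text{ for some }y\in Y\text{ with }\pi y>0\}.$$
By Theorem A.1 and the definition of efficiency,
$$U(C,X)=T(CG),\qquad V(C,X,x^*)=T(C(X-x^*)). \tag{3}$$

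The first lemma is a case of the nullity theorem [9].

**Lemma 1.** *Let $|J|=2$ and $\Phi y=(y_J,(My)_J)$. If $B_\tau$ is invertible, then*
$$\operatorname{rank}\Phi=2+\operatorname{rank}M_{J\bar J}=2+\operatorname{rank}(R_\tau)_{J\bar J}.$$

**Proof.** The first equality follows by elimination. For $z=B_\tau y$ we have $(z_J,(R_\tau z)_J)=(y_J-\tau(My)_J,(My)_J)$. Thus the analogous map for $R_\tau$ has the same rank as $\Phi$. □

Suppose that $M=D+v\mu$ with $v,\mu>0$. Number the criteria so that the diagonal entries of $D$ satisfy $d_1\le\dots\le d_L$, and put
$$f(\rho)=1-\sum_{l=1}^L\frac{\mu_lv_l}{\rho-d_l}.$$
This function exceeds $1$ for $\rho<d_1$. It increases from $-\infty$ to $+\infty$ between consecutive distinct $d_l$.

**Lemma 2.** *For such a matrix the following hold.*

(i) *The least real eigenvalue $\lambda_1$ equals $d_1$ if $d_1=d_2$. Otherwise it is the zero of $f$ in $(d_1,d_2)$.*

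(ii) *If $f(1/\tau)$ is defined and nonzero, then $B_\tau$ is invertible and*
$$r_{ij}(\tau)=\frac{v_i\mu_j}{(1-\tau d_i)(1-\tau d_j)f(1/\tau)},\qquad i\ne j. \tag{4}$$

(iii) *If $d_1\ge0$, then $M$ belongs to* (M1).

**Proof.** Item (i) follows from $\det(\rho I-M)=f(\rho)\prod_l(\rho-d_l)$. Item (ii) is the Sherman–Morrison formula for $B_\tau=(I-\tau D)-\tau v\mu$, combined with (2). If $d_1\ge0$ and $\tau<0$, then (4) is positive. By (2), $B_\tau=|\tau|(M+|\tau|^{-1}I)$ is then an inverse M-matrix. □

**Remark 1.** For $L=2$, every $M$ has the form $\lambda I+(1-\lambda)e\pi$. It therefore belongs to (M1) or (M2).

## 4. Properties of perturbed cones

The motion of the cones is governed by the off-diagonal entries of $R_\tau$. This section establishes three properties.

1. The cones are nested for every $C$ exactly in class (M1).
2. Outside (M1) and (M2), some column of $R_\tau$ acquires off-diagonal entries of both signs. For wild matrices this happens in a stronger form, called a fold.
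3. A fold produces a parabolic arc whose convex hull is touched by the moving cone at a different point for each $\tau$ in a segment.

### 4.1. Monotone perturbations

The following theorem identifies the matrices to which [11, Theorem 8] extends.

**Theorem 1.** *The following are equivalent.*

(i) *For every $C$ and all $\sigma<\tau<1$, $K^\tau\subseteq K^\sigma$.*

(ii) *For every $\tau<0$, $B_\tau$ is invertible and $R_\tau$ has nonnegative off-diagonal entries.*

(iii) *$M$ belongs to* (M1).

**Proof.** For $\tau<0$ we have $B_\tau=|\tau|(M+|\tau|^{-1}I)$ and $B_\tau^{-1}=I+\tau R_\tau$. Hence (ii) and (iii) are equivalent.

Assume (i), and take $C=I$ and $\tau<0$. If $B_\tau y=0$, then $\pm y\in K^\tau\subseteq K^{2\tau}$. Since $B_{2\tau}y=-y$, this forces $y=0$. So $B_\tau$ is invertible. Now $B_\tau^{-1}e_j\in K^\tau\subseteq K^{\tau-1}$, and (2) gives $e_j+R_\tau e_j\ge0$. This proves (ii).

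Assume (ii). Its conclusion also holds for $0\le\tau<1$, where $R_\tau=\sum_{p\ge0}\tau^pM^{p+1}$. For $x\in K^\tau$, the function $z(t)=C_{\tau-t}x$ satisfies $z'=R_{\tau-t}z$ and $z(0)\ge0$. By Lemma A.1, $z(t)\ge0$ for $t\ge0$. □

### 4.2. Loss of monotonicity

**Definition 3.** The matrix $M$ has a *split* at $\tau_0<0$ if $B_{\tau_0}$ is invertible and
$$r_{ij}(\tau_0)>0>r_{kj}(\tau_0)$$
for some distinct $i,j,k$. The split is a *fold* if at least one of the following also holds:

- **(F1)** $\operatorname{rank}M_{J\bar J}=2$, where $J=\{i,k\}$;
- **(F2)** $(r_{ij}/r_{kj})'(\tau_0)>0$.

Splits and folds persist under small changes of $\tau_0$. We look for them at the first point where monotonicity fails.

**Lemma 3.** *Suppose that $M$ belongs to neither* (M1) *nor* (M2). *Then $M$ has a split. If, moreover, $L\ge4$ and $M$ has no fold, then $M=D+v\mu$ with $D$ diagonal and $v,\mu>0$.*

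**Proof.** Let $(\tau^*,0]$ be the largest interval of this form on which $B_\tau$ is invertible and $R_\tau$ has nonnegative off-diagonal entries. Since $R_0=M>0$, we have $\tau^*<0$. By Theorem 1, $\tau^*$ is finite. Write $h=\tau-\tau^*$.

*Case 1: $B_{\tau^*}$ is singular.* Then $\lambda=1/\tau^*$ is an eigenvalue of $M$, and $R_\tau$ has a pole at $\tau^*$. Let $h^{-p}W$, with $W\ne0$, be its leading term.

The off-diagonal entries of $W$ are nonnegative, and (2) gives $We=0$ and $\pi W=0$. Thus $\operatorname{tr}W<0$. If $p\ge2$, the identity $R_\tau'=R_\tau^2$ would give $W^2=0$, which is impossible.

So the pole is simple, $\lambda$ is semisimple, and $P=-W$ is its spectral projector. With $M_0=M-\lambda P$,
$$R_\tau=h^{-1}W+S_\tau,\qquad S_\tau=M_0(I-\tau M_0)^{-1},$$
where $S_\tau$ is regular at $\tau^*$.

If $W$ were irreducible, it would have rank $L-1$ by the Perron–Frobenius theorem [1]. Then $M=\lambda I+(1-\lambda)e\pi$, which is excluded. For every index set $J$, the equations $We=0$ and $\pi W=0$ give
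$$\sum_{i\in J,\,j\notin J}\pi_iw_{ij}=\sum_{i\notin J,\,j\in J}\pi_iw_{ij}.$$
Hence $W_{J\bar J}=0$ implies $W_{\bar JJ}=0$. It follows that $W$ is, up to a permutation, a direct sum of at least two blocks, each irreducible or a zero block of order one. As $W\ne0$, some block has an index set $J$ with $|J|\ge2$.

For $i\notin J$ and $j\in J$, the function $r_{ij}$ is regular at $\tau^*$, and $r_{ij}(\tau^*)\ge0$. If all these values vanished, then $S=S_{\tau^*}$ would be block triangular. So would $M_0=S(I+\tau^*S)^{-1}$ and $M=M_0+\lambda P$, contrary to $M>0$.

Choose $i\notin J$ and $j\in J$ with $r_{ij}(\tau^*)>0$, and then $k\in J\setminus\{j\}$ with $w_{kj}>0$. For small $h<0$ we have $r_{ij}>0>r_{kj}$. Also $r_{ij}/r_{kj}=ch+O(h^2)$ with $c>0$. This is a fold, so both assertions hold in Case 1.

*Case 2: $B_{\tau^*}$ is invertible.* Put $R=R_{\tau^*}$. For $i\ne j$, draw an arc $i\to j$ when $r_{ij}(\tau^*)>0$. The remaining off-diagonal entries of $R$ are zero. This digraph is strongly connected, because $M=R(I+\tau^*R)^{-1}$ is positive.

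From $R_\tau=R(I-hR)^{-1}=\sum_{p\ge1}h^{p-1}R^p$ we obtain
$$r_{ij}(\tau)=h^{\operatorname{dist}(i,j)-1}\,(c_{ij}+O(h)),\qquad c_{ij}>0,\quad i\ne j. \tag{5}$$
Here $c_{ij}$ is the total weight of the shortest paths from $i$ to $j$. These paths use no diagonal entries.

By the choice of $\tau^*$, not all distances equal $1$. So $\operatorname{dist}(i,j)=2$ for some pair. For any such pair and any arc $k\to j$, (5) gives $r_{kj}>0>r_{ij}$ for small $h<0$. This is a split.

Now assume that $L\ge4$ and that there is no fold. Then (F1) fails for each split just found. By Lemma 1, rows $i$ and $k$ of $R$ are linearly dependent outside columns $i,k$. Since $r_{kj}(\tau^*)>0=r_{ij}(\tau^*)$, row $i$ vanishes there. The arc $k\to j$ was arbitrary, so we have proved:

(∗) If $\operatorname{dist}(i,j)=2$, then $i$ has exactly one out-neighbour, $j$ has exactly one in-neighbour, and these coincide.

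Moreover, no distance exceeds $2$. Otherwise there are indices with $\operatorname{dist}(i,j)=3$ and $\operatorname{dist}(k,j)=2$. By (5), they give a split satisfying (F2) for small $h<0$.

Fix a path $i\to k\to j$ with $\operatorname{dist}(i,j)=2$, and take any $l\notin\{i,j,k\}$. By (∗), there are no arcs $i\to l$ or $l\to j$. Hence $\operatorname{dist}(i,l)=\operatorname{dist}(l,j)=2$, and (∗) shows that $k$ is the only in-neighbour and the only out-neighbour of $l$. Consequently $\operatorname{dist}(l,i)=\operatorname{dist}(j,l)=2$. So $k$ is also the only in-neighbour of $i$ and the only out-neighbour of $j$. Thus every arc is incident with $k$.

The matrix $H=B_{\tau^*}^{-1}=I+\tau^*R$ therefore has nonzero off-diagonal entries only in row and column $k$. Let $b_l>0$ denote row $l$ of $B_{\tau^*}$. Then
$$h_{ll}b_l+h_{lk}b_k=e_l^\top,\qquad l\ne k.$$
Positivity of $b_k$ implies $h_{ll}\ne0$. So every row of $B_{\tau^*}$, and hence of $M$, is a multiple of $b_k$ apart from its diagonal entry. This gives $M=D+v\mu$ with $\mu=b_k$. Finally, $v>0$ because $M>0$. □

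The next theorem is the algebraic part of the classification.

**Theorem 2.** *Every wild matrix has a fold.*

**Proof.** By Remark 1, $L\ge3$.

(*Three criteria*) The matrix $M$ has a simple negative eigenvalue, so $\delta(\tau)=\det B_\tau$ changes sign on the negative half-line. Choose $\tau_0<0$ with $\delta(\tau_0)<0$ and $r_{ij}(\tau_0)\ne0$ for all $i\ne j$. Put $H=B_{\tau_0}^{-1}$.

Suppose that there is no split at $\tau_0$. Then the two off-diagonal entries in column $j$ of $H$ have a common sign $\epsilon_j$. Since $B_{\tau_0}>0$ and $B_{\tau_0}H=I$, the entry $h_{jj}$ has sign $-\epsilon_j$. Choose $j\ne k$ with $\epsilon_j=\epsilon_k$, and let $i$ be the third index. The cofactor formula gives
$$(B_{\tau_0})_{ij}\det H=h_{ik}h_{kj}-h_{ij}h_{kk}>0.$$
This contradicts $\delta(\tau_0)<0$.

Hence $r_{ij}(\tau_0)>0>r_{kj}(\tau_0)$ for some distinct $i,j,k$. Again by cofactors,
$$p_{ij}(\tau):=\delta(\tau)r_{ij}(\tau)=m_{ij}+\tau(m_{ik}m_{kj}-m_{ij}m_{kk}), \tag{6}$$
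and similarly for $p_{kj}$. The affine function $p_{kj}$ is positive at $\tau_0$ and at $0$. So the linear-fractional function $p_{ij}/p_{kj}=r_{ij}/r_{kj}$ has no pole on $[\tau_0,0]$. It is negative at $\tau_0$ and positive at $0$. Its derivative is therefore positive, and (F2) holds.

(*Four or more criteria*) Suppose that there is no fold. By Lemma 3, $M=D+v\mu$. Since $M$ is not in (M3), $\lambda_1<0$. Since it is not in (M2), $d_1<d_L$.

Take $\rho<0$ slightly larger than $\lambda_1$, and put $\tau_0=1/\rho$. By Lemma 2(i), $d_1<\rho<d_L$, so
$$1-\tau_0d_1<0<1-\tau_0d_L.$$
The numbers $1-\tau_0d_2$ and $f(\rho)$ are both positive if $d_1<d_2$, and both negative if $d_1=d_2$. In either case (4) gives $r_{L2}(\tau_0)>0>r_{12}(\tau_0)$. Furthermore,
$$\left(\frac{r_{L2}}{r_{12}}\right)'=\frac{v_L}{v_1}\cdot\frac{d_L-d_1}{(1-\tau d_L)^2}>0.$$
This is a fold, a contradiction. □

### 4.3. Cones near a fold

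Every fold gives a curve with the properties used in Example 1.

**Theorem 3.** *Suppose that $M$ has a fold. There are $\alpha<\beta<0$ and a polynomial map $y:\mathbb R\to\mathbb R^L$ of degree at most two with the following properties.*

(i) *For $\tau\in[\alpha,\beta]$, $B_\tau y(\tau)$ is nonnegative and nonzero.*

(ii) *Let $\bar y$ be a combination, with positive coefficients, of $y(\tau_1),\dots,y(\tau_p)$, where $p\ge1$ and all $\tau_\nu\in[\alpha,\beta]$. If $\sigma\in\mathbb R$ and $B_\sigma\bar y\ge0$, then $\tau_1=\dots=\tau_p=\sigma$.*

*If $M$ is rational, then $\alpha$, $\beta$ and the coefficients of $y$ can be chosen rational.*

**Proof.** Take a fold at a rational $\tau_0$, with indices $i,j,k$, and let $J=\{i,k\}$. Choose a rational $z$ close to $e_j$ with $z_J=0$ and $z_{\bar J}>0$. Put $y^*=B_{\tau_0}^{-1}z$ and $g^*=(R_{\tau_0}z)_J$. With $\Phi$ as in Lemma 1,
$$g_i^*>0>g_k^*,\qquad \Phi y^*=(\tau_0g^*,g^*).$$

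We construct an affine function $g(\tau)=(g_i(\tau),g_k(\tau))^\top$ such that
$$g(\tau_0)=g^*,\qquad (\tau g(\tau),g(\tau))\in\operatorname{im}\Phi\ \text{ for all }\tau,\qquad \kappa:=g_i'g_k-g_ig_k'>0. \tag{7}$$
Note that $\kappa$ is constant when $g$ is affine.

If (F1) holds, then $\Phi$ is onto. Take $g_i(\tau)=g_i^*-(\tau-\tau_0)$ and $g_k(\tau)=g_k^*$.

Otherwise $M_{J\bar J}$ has rank one and (F2) holds. Choose a row $a\ne0$ with $aM_{J\bar J}=0$. Then $(\tau g,g)\in\operatorname{im}\Phi$ iff
$$a(\tau)g=0,\qquad\text{where } a(\tau)=a(I-\tau M_{JJ}).$$
We have $a(\tau_0)\ne0$, since otherwise rows $i$ and $k$ of $B_{\tau_0}$ would be dependent. Let $g(\tau)$ be the constant multiple of $(-a_k(\tau),a_i(\tau))^\top$ that equals $g^*$ at $\tau_0$.

Applying $\Phi$ to $B_\tau^{-1}e_j$ shows that $(r_{ij}(\tau),r_{kj}(\tau))^\top$ also solves $a(\tau)g=0$. Hence $g_i/g_k=r_{ij}/r_{kj}$ near $\tau_0$, and (F2) gives $\kappa>0$. This proves (7).

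Let $\Psi$ be a linear right inverse of $\Phi$ on $\operatorname{im}\Phi$, and define
$$y(\tau)=y^*+\Psi\big((\tau g(\tau),g(\tau))-\Phi y^*\big).$$
Then $y(\tau_0)=y^*$, and
$$(B_\sigma y(\tau))_J=(\tau-\sigma)g(\tau)\qquad\text{for all }\sigma,\tau. \tag{8}$$
Choose rational $\alpha<\tau_0<\beta<0$ so that $g_i>0>g_k$ and $(B_\tau y(\tau))_{\bar J}>0$ on $[\alpha,\beta]$. Item (i) follows.

For (ii), formula (8) shows that $(B_\sigma\bar y)_i<0$ if $\sigma>\beta$, and that $(B_\sigma\bar y)_k<0$ if $\sigma<\alpha$. For $\sigma\in[\alpha,\beta]$, the row $q=-g_k(\sigma)e_i^\top+g_i(\sigma)e_k^\top$ is nonnegative, and
$$qB_\sigma y(\tau)=(\tau-\sigma)\big(g_i(\sigma)g_k(\tau)-g_k(\sigma)g_i(\tau)\big)=-\kappa(\sigma-\tau)^2.$$
Thus $qB_\sigma\bar y\ge0$ forces every $\tau_\nu$ to equal $\sigma$.

If $M$ is rational, then $a$ and $\Psi$ can be chosen rational as well. □

## 5. Unboundedness

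We now count the components of the sets (3). The criteria for solvability used in this section are stated in Appendix A.

### 5.1. Tame perturbations

For tame matrices, the bound is independent of the numbers of variables, constraints and criteria.

**Theorem 4.** *Let $Y\subseteq\mathbb R^L$.*

(i) *In classes* (M1) *and* (M2), *$T(Y)$ is an interval.*

(ii) *In class* (M3), *if $Y$ is convex, $T(Y)$ is a union of at most two intervals.*

(iii) *In class* (M4), *if $Y$ is convex, $T(Y)$ is a union of at most four intervals.*

**Proof.** (i) For (M1), apply Theorem 1 with $C=I$. For (M2), let $\pi y>0$. The set $T(\{y\})$ is an interval, since it is defined by linear inequalities in $\tau$. It contains $1/\lambda$, because $B_{1/\lambda}y=(1-1/\lambda)(\pi y)e>0$. So $T(Y)$ is a union of intervals with a common point.

(ii) By Lemma 2(iii), we may assume $d_1<0$. Since $\lambda_1\ge0$, Lemma 2(i) gives $d_2>0$ and $f(0)\le0$. Also $d_l<m_{ll}<1$ for all $l$. Divide the points $y\in Y$ with $\pi y>0$ according to the sign of $\mu y$.

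Suppose that $\mu y\ge0$ and $z=B_\tau y\ge0$, where $\tau<1$. For $l\ge2$,
$$(1-\tau d_l)(My)_l=d_lz_l+v_l\,\mu y\ge0,$$
so $(My)_l\ge0$. The identity
$$\sum_l\frac{\mu_l}{d_l}(My)_l=f(0)\,\mu y\le0$$
then gives $(My)_1\ge0$. Hence $B_\sigma y=z+(\tau-\sigma)My\ge0$ for all $\sigma<\tau$. These points contribute one interval to $T(Y)$.

Scale the remaining points so that $\mu y=-1$. They form a convex set $Y^-$. They contribute no $\tau\in[0,1)$, since $B_\tau^{-1}\ge0$ there. For $\tau<0$ and $\rho=1/\tau$, the condition $B_\tau y\ge0$ becomes
$$(d_l-\rho)y_l\ge v_l,\qquad l=1,\dots,L.$$
For $\rho\le d_1$ this is incompatible with $\mu y=-1$. For $d_1<\rho<0$ it reads
$$-y_1\ge\frac{v_1}{\rho-d_1},\qquad y_l\ge\frac{v_l}{d_l-\rho}\quad(l\ge2).$$
The right-hand sides are convex in $\rho$. So the solutions $(\rho,y)\in(d_1,0)\times Y^-$ form a convex set, and its projection gives one further interval.

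(iii) Replace $Y$ by the convex set $\{y/(\pi y):y\in Y,\ \pi y>0\}$. Put
$$\Gamma=I-M,\qquad s=\frac{\tau}{\tau-1},\qquad E_s=I-s\Gamma.$$
The map $\tau\mapsto s$ is a homeomorphism of $(-\infty,1)$ onto itself, and $B_\tau=(1-\tau)E_s$.

The plane $\Sigma=\{\xi:\pi\xi=0\}$ is invariant under $M$. The eigenvalues $\lambda',\lambda''$ of $M$ on $\Sigma$ have modulus less than one. By (M4), they are nonreal conjugates, or equal, or both nonnegative. Therefore
$$\det\Gamma|_\Sigma>0,\qquad \det E_s|_\Sigma=\frac{(1-\tau\lambda')(1-\tau\lambda'')}{(1-\tau)^2}\ge0. \tag{9}$$

*Claim.* Let $y,y'\in Y$ and $s_1<s<s_2<1$, with $E_{s_1}y\ge0$ and $E_{s_2}y'\ge0$. Suppose that $\gamma=\Gamma y$ and $\gamma'=\Gamma y'$ satisfy $\gamma_l\gamma_l'\ge0$ for every $l$. Then $E_sy''\ge0$ for some $y''\in[y,y']$.

To prove this, put
$$u=E_sy=E_{s_1}y-(s-s_1)\gamma,\qquad u'=E_sy'=E_{s_2}y'+(s_2-s)\gamma'.$$
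If $u_l<0$, then $\gamma_l>0$, so $\gamma_l'\ge0$ and $u_l'\ge0$. Likewise, if $u_l'<0$, then $\gamma_l'<0$, $\gamma_l\le0$ and $u_l\ge0$. Thus each coordinate is nonnegative on a subsegment of $[u,u']$ containing an endpoint.

If the claim fails, two of these subsegments are disjoint. This means that, for some $i,k$,
$$u_i<0\le u_i',\qquad u_k'<0\le u_k,\qquad \omega(u,u')<0,$$
where $\omega(\xi,\xi')=\xi_k\xi_i'-\xi_i\xi_k'$.

Consider the polynomial $\varphi(t)=\omega(E_ty,E_ty')$, of degree at most two. The vector $E_{s_1}y'=u'+(s-s_1)\gamma'$ has a nonnegative $i$th entry and a negative $k$th entry. Hence $\varphi(s_1)\ge0$. The vector $E_{s_2}y=u-(s_2-s)\gamma$ has a negative $i$th entry and a nonnegative $k$th entry. Hence $\varphi(s_2)\ge0$. Since $\varphi(s)<0$, the coefficient $\omega(\gamma,\gamma')$ of $t^2$ is positive.

The vectors $y-e$ and $y'-e$ lie in $\Sigma$. The map $\Gamma$ sends them to $\gamma,\gamma'$, and $E_s$ sends them to $u-e,u'-e$. A linear map of $\Sigma$ multiplies the alternating form $\omega$ by its determinant. So (9) gives $\omega(u-e,u'-e)\ge0$. However,
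$$\omega(u-e,u'-e)=\omega(u,u')-u_k-u_i'+u_i+u_k'<0.$$
This contradiction proves the claim.

If $e\in Y$, then $T(Y)=(-\infty,1)$. Otherwise the convex set $\Gamma Y\subseteq\Sigma$ omits the origin, and so lies in a closed half-plane bounded by a line through the origin. The three lines $\xi_l=0$ cut this half-plane into at most four closed sectors. By the claim, the part of $Y$ mapped into any one sector contributes one interval. □

### 5.2. Wild perturbations

The following constructions work for each fixed wild matrix. Only the problem varies.

**Theorem 5.** *Let $M$ be wild.*

(i) *There are $\alpha<\beta<0$ such that every nonempty finite subset of $[\alpha,\beta]$ equals $U(C,X)$ for some linear problem.*

(ii) *For every $N\ge1$ there are a linear problem with $N+1$ variables and $2N$ constraints, and numbers*
$$\tau_1<\sigma_1<\tau_2<\sigma_2<\dots<\tau_{2^N}<\sigma_{2^N}=0,$$
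*such that* (1) *is stable unbounded at every $\tau_\nu$ and stable solvable at every $\sigma_\nu$.*

(iii) *If $M$ is rational, it is coNP-complete to decide whether a linear problem with rational data is solvable for all $\tau\le0$. Hardness holds even for problems that are stable solvable at $\tau=0$.*

**Proof.** By Theorem 2 there is a fold. Take $\alpha,\beta$ and $y(\cdot)$ from Theorem 3.

(i) Given a finite set $\Theta\subset[\alpha,\beta]$, let $C$ have the columns $y(\tau)$, $\tau\in\Theta$, and let $X$ be the nonnegative orthant. Theorem 3 and (3) give $U(C,X)=\Theta$.

(ii) Let $X=G$ be the cone of all $x=(x_0,\dots,x_N)$ satisfying
$$\tfrac15x_{l+1}\le x_l\le x_0-\tfrac15x_{l+1},\qquad l=1,\dots,N, \tag{10}$$
where $x_{N+1}=0$. These inequalities imply $0\le x_l\le x_0$. So $G$ is generated by its compact section $x_0=1$, which is a Klee–Minty cube. Put
$$\ell(x)=x_1-4\sum_{l=2}^N25^{1-l}x_l.$$
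We have
$$\left(x_l-\tfrac15x_{l+1}\right)\left(1-x_l-\tfrac15x_{l+1}\right)=x_l(1-x_l)-\tfrac1{25}x_{l+1}(1-x_{l+1})-\tfrac4{25}x_{l+1}.$$
Multiplying by $25^{1-l}$ and summing gives
$$\ell(x)-x_1^2=\sum_{l=1}^N25^{1-l}\left(x_l-\tfrac15x_{l+1}\right)\left(1-x_l-\tfrac15x_{l+1}\right). \tag{11}$$

On the section, therefore, $x_1^2\le\ell(x)\le x_1$. Equality $\ell(x)=x_1^2$ holds iff, for every $l$, either $x_l=x_{l+1}/5$ or $x_l=1-x_{l+1}/5$. Call these points *corners*. The first choice gives $x_l\in[0,1/5]$, and the second gives $x_l\in[4/5,1]$. Thus $x_l$ determines both the choice and $x_{l+1}$. There are $2^N$ corners, and their coordinates $x_1$ are distinct.

Write $\tau(t)=\alpha+(\beta-\alpha)t$ and $y(\tau(t))=y^{(0)}+ty^{(1)}+t^2y^{(2)}$. Define
$$Cx=x_0y^{(0)}+x_1y^{(1)}+\ell(x)y^{(2)}.$$
For $x$ in the section, $(x_1,\ell(x))$ is a convex combination of points $(t,t^2)$ with $0\le t\le1$. The vector $Cx$ is the same combination of the vectors $y(\tau(t))$. Theorem 3 now shows that, on the section,
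$$C_\sigma x\ge0\iff x\text{ is a corner and }\sigma=\tau(x_1). \tag{12}$$
In that case $C_\sigma x\ne0$.

Let $\tau_1<\dots<\tau_{2^N}$ be the values $\tau(x_1)$ at the corners, and choose interlacing $\sigma_\nu$ as in the statement. By (12), $K^{\sigma_\nu}\cap G=\{0\}$ for every $\nu$.

Replace $Cx$ by $\widetilde Cx=Cx+\varepsilon x_0e$. For small $\varepsilon>0$, these finitely many intersections remain trivial, by compactness of the section. At the corner $x$ belonging to $\tau_\nu$,
$$\widetilde C_{\tau_\nu}x\ge\varepsilon(1-\tau_\nu)e>0.$$
Move $x$ slightly towards $(1,\frac12,\dots,\frac12)$. All inequalities (10) become strict, and $\widetilde C_{\tau_\nu}x$ stays positive. Theorem A.2 proves (ii) for $(\widetilde C,G)$.

(iii) Take a 3-CNF formula in $N$ variables. Represent variable $l$ by $x_l$ and its negation by $x_0-x_l$. For each clause, add to (10) the condition that its three forms have sum at least $\frac7{10}x_0$.

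Corners correspond to truth assignments. At a corner, the form of a true literal lies in $[4/5,1]$, and that of a false literal lies in $[0,1/5]$. So a corner satisfies the added inequalities iff its assignment satisfies the formula.

Write the resulting system as $Ax\le0$. Take $X=\{x:Ax\le e\}$ and the matrix $C$ used in (12). The data have polynomial size. By (12) and Theorem A.1, the problem is unbounded for some $\tau\le0$ iff the formula is satisfiable. By Theorem A.2, it is stable solvable at $\tau=0$. This proves coNP-hardness.

For membership in coNP, recall that any rational cone $G=\{x:Ax\le0\}$ has generators of polynomial size [16]. If the problem is unbounded for some $\tau\le0$, Carathéodory's theorem expresses a witness $y\in CG$ as a nonnegative combination of the images of at most $L$ generators. These generators form the certificate. One checks that they lie in $G$ and that suitable coefficients and a suitable $\tau\le0$ exist. The last question involves at most $L+1$ real variables and a fixed number of inequalities of degree at most two. It is decidable in polynomial time [15]. □

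### 5.3. Necessary and sufficient conditions

Theorems 4 and 5 combine into the main result.

**Corollary 1** (Dichotomy). *For a positive stochastic matrix $M$ of order $L\ge2$, the following are equivalent.*

(i) *$M$ is tame.*

(ii) *For every linear problem, $U(C,X)$ is a union of at most four intervals.*

(iii) *For some $N\ge1$, every linear problem with $N+1$ variables and $2N$ constraints has fewer than $2^N$ components in $U(C,X)$.*

(iv) *For every $C$, every convex $X$ and every $x^*\in X$, $V(C,X,x^*)$ is a union of at most four intervals.*

**Proof.** By Theorem 4 and (3), (i) implies (ii) and (iv). Item (ii) implies (iii) with $N=3$. If $M$ is wild, Theorem 5(ii) contradicts (iii). It also contradicts (iv), because $V(C,G,0)=U(C,G)$. □

With four or more criteria, the nonmonotone tame matrices lie in a hypersurface.

**Corollary 2.** *Let $L\ge4$ and $m_{12}m_{43}\ne m_{13}m_{42}$. Then either the cones $K^\tau$, $\tau<1$, are nested for every $C$, or all the conclusions of Theorem 5 hold.*

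**Proof.** Every matrix in (M2) or (M3) satisfies $m_{12}m_{43}=m_{13}m_{42}$. So $M$ belongs to (M1) or is wild. □

**Example 2.** The following matrices illustrate the classification.

(a) The matrix in [11, Example 3], with rows $(0.1,0.9)$ and $(0.9,0.1)$, belongs to (M2) with $\lambda=-0.8$. Although its cones need not be nested, $U(C,X)$ is always one interval.

(b) Let $D=\operatorname{diag}(-\frac1{10},\frac12,\frac12,\frac12)$ and $M=D+\frac14(I-D)ee^\top$. Then $f(0)=-1$, so $M$ belongs to (M3). It is not in (M1), since (4) gives $r_{23}(\tau)<0$ for $\tau<-10$.

(c) The circulant with first row $\frac1{10}(1,8,1)$ has two nonreal eigenvalues, so it belongs to (M4). It is not in (M1), since $\delta(\tau)>0$ for $\tau<0$, while (6) gives $p_{13}(\tau)=0.1+0.63\tau$.

(d) The circulant with first row $\frac1{13}(6,3,1,3)$ is symmetric, with eigenvalues $1,\frac5{13},\frac5{13},\frac1{13}$. It is not in (M1), because $(M^{-1})_{13}=\frac{11}5>0$. Also $m_{12}m_{43}\ne m_{13}m_{42}$. Thus, with four criteria, even a positive definite matrix can be wild.

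### 5.4. Integer problems

Without convexity of the feasible set, only the first two classes give a bound.

**Theorem 6.** *If $M$ belongs to* (M1) *or* (M2), *then $V(C,X,x^*)$ is an interval for all $C$, all $X$ and all $x^*\in X$. Otherwise there are $\alpha<\beta<0$ such that every nonempty finite subset of $[\alpha,\beta]$ equals $V(C,X,0)$ for some problem with*
$$X=\{x\in\{0,1\}^n:x_1+\dots+x_n\le1\}.$$

**Proof.** The first assertion follows from Theorem 4(i). In the remaining case Lemma 3 gives a split. It persists, with the same $i,j,k$, on a segment $[\alpha,\beta]$ of the negative half-line.

For $\tau$ in this segment, put $y=B_\tau^{-1}e_j$. By (2), $B_\sigma y=e_j-(\sigma-\tau)R_\tau e_j$. The $i$th and $k$th entries show that this vector is nonnegative only for $\sigma=\tau$. Hence $T(\{y\})=\{\tau\}$. Take these vectors, for $\tau$ in the prescribed finite set, as the columns of $C$, and apply (3). □

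**Remark 2.** For $M$ outside (M1), define $\tau^*<0$ as in the proof of Lemma 3. The proof of Theorem 1 shows that the cones are nested on $(\tau^*,1)$. So sufficiently small regularization parameters behave monotonically for every fixed $M$. The repeated changes found above occur beyond this range.

## 6. Conclusions

For perturbations $(I-\tau M)C$ with $M$ positive stochastic and $\tau<1$, the matrix $M$ alone decides whether linear problems can lose solvability arbitrarily often. Tame matrices allow at most four intervals of unboundedness. Every other matrix allows exponentially many, and the alternation can be made stable under small changes of the data. With three criteria the distinction is spectral. With four or more, almost every matrix is either monotone or wild. For the efficiency of a point in an arbitrary feasible set, a bound exists exactly in classes (M1) and (M2).

We have not determined whether four intervals actually occur in class (M4). We have also not settled the complexity of the decision problem of Theorem 5(iii) in classes (M3) and (M4).

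## Appendix A

The first result is [11, Theorem 19]. We include the short argument because strict feasibility is not assumed here.

**Theorem A.1.** *A linear problem $(C,X)$ is unbounded iff some $g\in G$ satisfies $Cg\ge0$ and $Cg\ne0$.*

**Proof.** If such a $g$ exists, then $x+g$ dominates $x$ for every $x\in X$. Otherwise fix $x^0\in X$. The linear program $\max\{e^\top Cx:x\in X,\ Cx\ge Cx^0\}$ has no improving recession direction. It therefore has an optimum, and this optimum is efficient. □

The next result consists of [11, Theorem 20] and the sufficiency part of [11, Theorem 24].

**Theorem A.2.** *Suppose that $Ax<b$ has a solution. If $Ag\le0$ and $Cg\ge0$ imply $g=0$, then $(C,X)$ is stable solvable. If some $g$ satisfies $Ag<0$ and $Cg>0$, then $(C,X)$ is stable unbounded.*

The proof of Theorem 1 uses a standard fact about differential equations.

**Lemma A.1.** *Let $Q(t)$ be a continuous matrix function on $[0,t_1]$ with nonnegative off-diagonal entries. If $z'=Q(t)z$ and $z(0)\ge0$, then $z(t)\ge0$ on $[0,t_1]$.*

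**Proof.** Choose $c$ with $Q(t)+cI\ge0$ throughout. The function $\exp(ct)z(t)$ solves the system with this nonnegative matrix, whose Picard iterates are all nonnegative. □
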